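# Near Optimality of a Myopic Bayesian Algorithm for the Maximum of Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The myopic algorithm chooses each observation of a function so as to minimize the expected posterior variance of its maximum. We apply it to a path drawn from its Brownian motion prior on $[0,1]$, with the first observation at $1$. Almost surely the variance $V_n$ is such that $\log(1/V_n)$ has exact order $\sqrt n$, and the logarithmic means of $n/\log^2V_n$ eventually lie within $10^{-10}$ of $1/\log 4$. No sequence of sites, even one chosen with knowledge of the path, attains with $n$ observations, for all large $n$, the variance that the myopic algorithm attains with $(1+10^{-10})n$. We also determine the smallest almost sure value of $\limsup n/\log^2V_n$ over all algorithms.

**Key words.** Bayesian optimization, myopic algorithm, Brownian motion, convergence rate.

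Suppose that the maximum of an unknown function is to be estimated from sequential observations, with no limit on their number fixed in advance. Calvin (1993) proposed placing each observation where it most reduces the expected posterior variance of the maximum. He proved that this myopic algorithm is consistent for the Brownian motion prior, and he showed with a random walk of four steps that myopia need not be optimal. In this paper we ask how many observations myopia wastes in the long run.

We take the function to be a Brownian path, observed first at $1$. The answer is then at most one observation in $10^{10}$, when the number of observations is averaged on a logarithmic scale. More precisely, there are explicit constants
$$c_-=0.72134752040\ldots,\qquad c_+=0.72134752047\ldots$$
such that, almost surely, the limit points of
$$\frac1{\log n}\sum_{k=1}^n\frac1k\cdot\frac{k}{\log^2V_k}$$
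are at least $c_-$ for every sequence of sites, and at most $c_+$ for the myopic algorithm. The lower bound is attained by an algorithm. Without averaging, we prove that the myopic algorithm satisfies
$$e^{-(1+o(1))\sqrt{2n}}\le V_n\le e^{-(1-o(1))\sqrt n}\quad\text{almost surely.}$$

Bect, Bachoc, and Ginsbourger (2019) prove consistency for a class of one-step rules with Gaussian priors and leave their rates open. Fast rates for Brownian motion are known for specially constructed bisection algorithms; see Calvin (2011) and Calvin, Hefter, and Herzwurm (2017), whose method attains any prescribed polynomial order. The closest upper bound is that of Grill, Valko, and Munos (2018). Given $\epsilon$, their algorithm has error at most $\epsilon$ with probability at least $1-\epsilon$ after $O(\log^2(1/\epsilon))$ observations on average. Calvin (2007) gives a lower bound of the form $\exp(-cn/\log n)$ for the error. None of these results gives a rate for the myopic algorithm.

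We borrow the use of the integral of $(f^*-f)^{-2}$ to count observations from Calvin, Hefter, and Herzwurm, and the counting of nearly optimal dyadic intervals from Grill, Valko, and Munos. The factor $1/\log 2$ in our constants is the one that de Bruijn and Erdős (1949) found for successive subdivisions of a circle.

Section 1 fixes the notation. Section 2 estimates the gain from one observation, and Section 3 expresses the variance in terms of the path. The lower bounds are in Section 4, the myopic algorithm is analyzed in Section 5, and Section 6 gives an optimal algorithm.

## 1. Notation

Let $P$ be Wiener measure on $C([0,1])$. Write $f^*$ for the maximum of $f$ and $t^*$ for its almost surely unique location. Logarithms are natural.

A *design* is a finite set $S\subset[0,1]$ containing $0$ and $1$. Its *cells* are the closed intervals between consecutive points. Given $f$, let $P_S$ be the law of the process $X$ that agrees with $f$ on $S$ and consists of independent Brownian bridges on the cells. Let $X^*$ be its maximum, and $X_I$ its maximum on a cell $I$. If $I$ has length $h$ and endpoint values $x_0,x_1$, then (Shepp, 1979)
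$$P_S(X_I>y)=\exp\left(-\frac{2(y-x_0)(y-x_1)}{h}\right),\qquad y\ge\max(x_0,x_1).\tag{1}$$

Let $M=\max_Sf$, and let $m>M$ be the median of $X^*$. The variance, and the gain from observing at $t$, are
$$V(S)=\mathrm{Var}_S(X^*),\qquad G(t)=\mathrm{Var}_S\big(E_S(X^*\mid X(t))\big).$$
By (1), $V(S)\le E_S(X^*-M)^2\le1/2$. Set
$$\gamma=\max_tG(t),\qquad \Lambda=\log(1/\gamma),\qquad z=\log(2+\Lambda).$$
Lemmas 1 and 2 show that $0<\gamma\le1/4$, so $z>1$.

A *sequence of sites* always begins with $t_0=0$, $t_1=1$. Put $S_n=\{t_0,\dots,t_n\}$. A subscript $n$ on any quantity refers to this design; in particular $V_n=V(S_n)$. *Step $k$* is the choice of $t_{k+1}$. We write $I_k$ for a cell of $S_k$ containing $t_{k+1}$, and $\delta_k$ for the distance from $t_{k+1}$ to $S_k$.

An *algorithm* is a sequence of sites in which $t_{k+1}$ is measurable with respect to the $\sigma$-field $\mathcal F_k$ of the preceding observations. In that case $P_{S_k}$ is the conditional law of $f$ given $\mathcal F_k$. Our lower bounds also cover sites that depend on all of $f$, with $V_n$ still defined as $V(S_n)$. The *myopic algorithm* chooses a maximizer of $G$ at each step, with any measurable rule for ties.

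To define the constants, let
$$\varphi(x)=\frac{x}{(1+x)^2},\qquad \kappa(x)=\sum_{j\in\mathbb Z}\varphi(2^jx).$$
Since $\varphi(e^s)$ is the logistic density, Poisson summation gives
$$\kappa(x)=\frac1{\log2}\Big(1+2\sum_{j\ge1}a_j\cos(2\pi j\log_2x)\Big),\qquad a_j=\frac{2\pi^2j/\log2}{\sinh(2\pi^2j/\log2)}.\tag{2}$$
Here $a_1=2.4425\ldots\times10^{-11}$ and $\sum_{j\ge2}j^2a_j<10^{-21}$. Thus $\kappa$ has minimum $\kappa_-=\kappa(\sqrt2)$ and maximum $\kappa_+=\kappa(1)$. Put $c_\pm=\kappa_\pm/2$. Then $c_-<1/\log4<c_+$ and $c_+/c_-<1+10^{-10}$.

The letters $c,C$ denote positive constants that may change from line to line. In Section 2 they are absolute. Later they may depend on $f$, but never on the design or the step.

## 2. The Gain from an Observation

In this section probabilities refer to $P_S$. Fix a cell $I$ of length $h$ with endpoint values $x_0,x_1$. Let $Y\ge M$ be the maximum of $X$ outside the interior of $I$; it is independent of $X$ on $I$. Put
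$$\psi(y)=P_S(Y<y),\qquad q=E\psi(X_I),\qquad D=|x_1-x_0|/\sqrt h.$$
Thus $q$ is the probability that $I$ contains the maximum.

For $t$ interior to $I$, let $\xi=X(t)-EX(t)$. Its variance $\sigma^2$ is at most $h/4$ and at most the distance from $t$ to $S$. On $I$ we have $X=X^0+\xi\tau$, where $X^0$ is independent of $\xi$ and $\tau$ is the tent function with $\tau(t)=1$. Let $T$ be the location of $X_I$. The function $g(x)=E(X^*\mid\xi=x)$ is convex, with
$$g'(x)=E\big(\psi(X_I)\tau(T)\mid\xi=x\big)\in[0,1].$$
The variance inequalities for a normal variable (Chernoff, 1981; Cacoullos, 1982) state that
$$\sigma^2\big(Eg'(\xi)\big)^2\le G(t)\le\sigma^2E\big(g'(\xi)^2\big).\tag{3}$$

**LEMMA 1.** *(a) $G(t)\le\sigma^2q$.*

*(b) If $x_0,x_1\le M-a\sqrt h$ with $a\ge0$, and $t$ is at distance $\eta h$ from the midpoint of $I$, then $G(t)\le h\exp(-2(1+\eta^2)a^2)$.*

*(c) If $t$ is the midpoint, then $G(t)\ge\frac h9P_S(X(t)\ge m+2\sqrt h)$.*

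*Proof.* By scaling take $h=1$. Part (a) follows from (3), since $E(g'^2)\le Eg'\le q$.

For (b), note that $g'(x)$ is at most the probability that the standard bridge $X-EX$ exceeds $a$ on $I$, given $\xi=x$. By (1), this probability has mean $e^{-2a^2}$, and it is at most $2e^{-2\eta^2a^2}$ when $x\le(1-\eta^2)a$. Since $\sigma^2=(1-4\eta^2)/4$,
$$P_S\big(\xi>(1-\eta^2)a\big)\le\exp\left(-2a^2\frac{(1-\eta^2)^2}{1-4\eta^2}\right)\le e^{-2(1+\eta^2)a^2}.$$
Hence $E(g'^2)\le3e^{-2(1+\eta^2)a^2}$, and (3) applies.

For (c), we have $P_S(Y\le m)\ge1/2$. So $g(\xi)-EY\ge1$ whenever $X(t)\ge m+2$. On the other hand $Eg(\xi)-EY=E(X_I-Y)^+$ is at most the mean maximum of a standard bridge, which is $\sqrt{\pi/8}<2/3$. ■

The next lemma keeps the myopic site away from the ends of its cell, whatever the rest of the design may be.

**LEMMA 2.** *Let $K=1+D^2+\log(1/q)$. The gain at the midpoint of $I$ is at least $chq^2/K^4$. Every maximizer of $G$ on $I$ is at distance at least $ch/K^4$ from $S$.*

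*Proof.* Take $h=1$, and put $\bar x=\max(x_0,x_1)$, $r=1/(16\sqrt K)$, and $\beta=r^2/(16K)$. By (1), $P_S(X_I\le\bar x+r)\le2r(r+D)\le1/4$. As $\psi$ is nondecreasing,
$$E\big(\psi(X_I);\,X_I\le\bar x+r\big)\le q/4.$$
If $X_I>\bar x+r$ and $T$ is within $\beta$ of an endpoint, then the standard bridge exceeds $r$ within $\beta$ of an endpoint. Write the bridge as $(1-s)w(s/(1-s))$ with $w$ a Brownian motion. By the reflection principle, this event has probability at most $2e^{-r^2/(4\beta)}=2e^{-4K}\le q/4$. At the midpoint we therefore have $Eg'\ge2\beta\cdot q/2$, and (3) gives the first assertion.

The function $L(y)=-\log P_S(X_I>y)$ is convex on the line, with right derivative $2\sqrt{2L+D^2}$ for $y\ge\bar x$. For such $y$ and any $s\ge0$,
$$L(y)-L(y-s)\le2s\sqrt{2L(y)+D^2}\le\frac{2L(y)+D^2}{2K}+2Ks^2.$$
Setting $y=Y$ and using Jensen's inequality,
$$E\psi(X_I+s)\le q^{1-1/K}e^{D^2/(2K)+2Ks^2}\le q\,e^{1+2Ks^2}.\tag{4}$$
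For any interior point $t$, we have $X_I\ge\max_IX^0$ on the event $\{\xi\ge0\}$, which is independent of $X^0$. Hence
$$g'(x)\le E\psi(\max\nolimits_IX^0+x^+)\le2E\psi(X_I+x^+)\le2q\,e^{1+2Kx^2}.$$
If $\sigma^2\le1/(16K)$, then (3) yields $G(t)\le C\sigma^2q^2$. Comparison with the midpoint shows that a maximizer has $\sigma^2\ge c/K^4$. ■

## 3. The Variance along a Brownian Path

Define
$$R(t)=f^*-f(t),\qquad u(t)=\log\frac1{R(t)^2},\qquad \nu(dt)=\frac{dt}{2R(t)^2}.$$
For an interval $I$ and a design $S$, let
$$\ell(I)=\frac1{\nu(I)},\qquad\lambda(I)=\ell(I)+\log\frac1{|I|},\qquad\lambda(S)=\min_{\text{cells }I}\lambda(I).$$
Both $\ell$ and $\lambda$ increase on passing to a subinterval, so $\lambda_n=\lambda(S_n)$ is nondecreasing. In view of (1), one may think of $e^{-\lambda(I)}$ as the contribution of the cell $I$ to the variance.

Let $\mathcal E_A$ be the set of continuous functions with the following two properties. For all intervals $I$ and all $t\in I$,
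$$\big|R(t)\sqrt{2/|I|}-\sqrt{\ell(I)}\big|\le\omega(I):=A\sqrt{\log(2+\lambda(I))},\tag{5}$$
and for all $r>0$,
$$\mathrm{Leb}\{R\le r\}\le Ar^2\log(2+\log^+(1/r)).\tag{6}$$
By (5), every cell has $D\le\sqrt2\,\omega$.

**LEMMA 3.** *(a) For $a\ge1$ and $j\ge0$, the expected number of dyadic intervals of length $2^{-j}$ on which $\min R\le a2^{-j/2}$ is at most $Ca^2$, with $C$ absolute.*

*(b) Almost every $f$ belongs to some $\mathcal E_A$.*

*(c) Almost surely, on each side of $t^*$, the set $\{u\le U\}$ has $\nu$-measure $(\frac12+o(1))U$ as $U\to\infty$.*

*Proof.* Let $h=2^{-j}$. Consider the intervals $I=[s,s+h]\subset[0,1]$ with $s$ a multiple of $h/2$, and let $O\sqrt h$ be the oscillation of $f$ on $I$. If $\min_IR\le a\sqrt h$, then both
$$\max_{[0,s]}f-f(s)\qquad\text{and}\qquad\max_{[s+h,1]}f-f(s+h)$$
are at most $(a+O)\sqrt h$. These variables are independent of each other and of $O$. They are absolute values of centered normal variables with variances $s$ and $1-s-h$. Hence
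$$P\big(\min\nolimits_IR\le a\sqrt h,\ O\ge b\big)\le E\big((a+O)^2;O\ge b\big)\Big(1\wedge\sqrt{\tfrac hs}\Big)\Big(1\wedge\sqrt{\tfrac h{1-s-h}}\Big).$$
Since $O$ has Gaussian tails, the sum over $s$ is at most $Ca^2e^{-cb^2}$. Taking $b=0$ proves (a).

Now take $a=2^i$, and let $b^2$ be a large multiple of $1+i+\log(1+j)$. By the Borel–Cantelli lemma, almost surely $O^2\le C(1+i+\log(1+j))$ whenever $\min_IR\le2^i\sqrt h$. An arbitrary interval $I$ lies in one of the above intervals that is at most four times as long. Moreover, $\sqrt{\ell(I)|I|/2}$ lies between the minimum and the maximum of $R$ on $I$. This gives (5).

After Brownian scaling, the two sides of $R$ seen from $t^*$ are Brownian meanders (Denisov, 1984). The law of the meander is equivalent to that of the three-dimensional Bessel process $\rho$ on $[0,1]$ (Imhof, 1984). The total time that $\rho$ spends below $r$ is almost surely $O(r^2\log\log(1/r))$ as $r\to0$ (Ciesielski and Taylor, 1962). This gives (6).

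Finally, the variables
$$\int_0^\infty 1\{k<\log\rho(t)^{-2}\le k+1\}\,\frac{dt}{2\rho(t)^2},\qquad k=0,1,\dots,$$
form a stationary ergodic sequence, because Brownian scaling is ergodic. The mean occupation density of $\rho$ at $x$ is $2x$, so they have mean $1/2$. By transience, restricting to $t\le1$ changes their sum by a finite amount, and scaling only shifts $u$ by a constant. The ergodic theorem gives (c). ■

From now on $f$ satisfies (b) and (c). Then $\ell(I)=0$ if $t^*\in I$. Since $u$ is bounded below, integration by parts gives
$$\int(U-u)^+d\nu\sim\int_{0\le u\le U}u\,d\nu\sim\frac{U^2}2,\qquad\int_{1\le u\le U}\frac{d\nu}u\sim\log U.\tag{7}$$

**LEMMA 4.** *Let $f$ be any function in $\mathcal E_A$, and let $S$ be a design with $f^*\le m$. Then $(m-M)^2\le C\gamma z^{13}$, where $C$ depends only on $A$.*

*Proof.* Put $w=m-M$; we may assume $w^2\ge\gamma$. For a cell $J$ of length $h$, write $p_J=P_S(X_J>m)=e^{-x}$ and $y=x+z$. By (1) and (5),
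$$x\ge2w^2/h,\qquad x\ge\big((\sqrt\ell-\omega)^+\big)^2.$$
The first inequality gives $\log(1/h)\le x+\Lambda$, and so $\omega^2\le A^2(y+\log(1+\ell))$. The second gives $\ell\le2x+2\omega^2$. Together they imply $\ell+\omega^2\le Cy$, and hence $R^2+w^2\le Cyh$ on $J$.

Since $q\ge p_J/2$, we also have $K\le Cy$. Lemma 2 then gives $p_J^{1/2}\le Cy(\gamma/h)^{1/4}$. Therefore
$$p_J\le Cy^{9/4}e^{-x/2}\gamma^{1/4}\int_J\frac{dt}{(R^2+w^2)^{5/4}}\le Cz^{9/4}\gamma^{1/4}\int_J\frac{dt}{(R^2+w^2)^{5/4}}.$$
Applying (6) with $r=2^iw$, $i\ge0$, bounds the integral over $[0,1]$ by $Czw^{-1/2}$. As $\sum_Jp_J\ge1/2$, we obtain $w^{1/2}\le Cz^{13/4}\gamma^{1/4}$. ■

We can now show that the variance and the largest gain are both determined, to first order in the exponent, by $\lambda(S)$.

**THEOREM 5.** *For almost every $f$ and every $\eta>0$ there is a constant $C_\eta$ such that, for all designs $S$,*
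$$(1-\eta)\lambda(S)-C_\eta\le\log\frac1{V(S)}\le\Lambda\le(1+\eta)\lambda(S)+C_\eta.\tag{8}$$
*Moreover, every cell, with length $h$, satisfies*
$$\log(h/\gamma)\le\big(\sqrt\ell+\omega+C\sqrt z\big)^2,\tag{9}$$
*and*
$$(f^*-M)^2\le\gamma e^{Cz}.\tag{10}$$

*Proof.* Let $C_0$ be the constant in Lemma 4. If $h<C_0\gamma z^{13}$, then (9) is immediate. Otherwise Lemma 4 shows that $m\le f^*+\sqrt h$. At the midpoint $t$ of the cell, $X(t)$ is normal with variance $h/4$ and mean at least $f^*-(\sqrt\ell+\omega)\sqrt{h/2}$. By Lemma 1(c),
$$\gamma\ge\tfrac h9P_S\big(X(t)\ge f^*+3\sqrt h\big)\ge ch\exp\big(-(\sqrt\ell+\omega+C)^2\big),$$
which proves (9).

If a cell has $\lambda(I)\le\Lambda$, then $\omega\le A\sqrt z$ and $\ell\le\Lambda$, so (9) gives $\lambda(I)\ge\Lambda-C\sqrt{\Lambda z}$. This proves the last inequality in (8). The middle one holds because $\gamma\le V(S)$.

A cell containing $t^*$ has $\ell=0$, so by (5)
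$$(f^*-M)^2\le A^2h\log(2+\log(1/h)).$$
The right side is increasing in $h$. If $h\le\gamma$, this gives (10). If $h>\gamma$, then $\omega\le A\sqrt z$, so $h\le\gamma e^{Cz}$ by (9), and (10) follows again.

For the first inequality in (8), use (1) and (5) to get
$$V(S)\le E_S(X^*-f^*)^2\le(f^*-M)^2+\sum_I|I|\exp\Big(-\big((\sqrt{\ell(I)}-\omega(I))^+\big)^2\Big).$$
The term for $I$ is at most $C_\eta e^{-(1-\eta/2)\lambda(I)}$. The first term obeys the same bound, with $I$ a cell containing $t^*$.

If $\lambda(I)\le x$ with $x\ge1$, then $R^2+e^{-x}\le Cx|I|$ on $I$, so $\int_I(R^2+e^{-x})^{-1}dt\ge c/x$. By (6) the integral over $[0,1]$ is at most $Cx^2$. There are thus at most $Cx^3$ cells with $\lambda(I)\le x$, and summing the terms completes the proof. ■

## 4. Lower Bounds

We first need a lemma on the cost of repeatedly splitting a mass in two. Let $W(y)=y^2/(1+y)^2$.

**LEMMA 6.** *There is a function $F$ on $[0,\infty)$ with $\kappa_-y-1\le F(y)\le2y^2$ and*
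$$F(y+y')\le W(y+y')+F(y)+F(y').\tag{11}$$

*Proof.* The cost of repeated halving is
$$H(y)=\sum_{k\ge0}2^kW(2^{-k}y)=y\sum_{k\ge0}\varphi(2^{-k}y),$$
and $H(2y)=W(2y)+2H(y)$. Since $\varphi(x)\le\min(x,1/x)$, we have $\kappa_-y-1\le H(y)\le2y^2$. Let $F$ be the greatest convex minorant of $H$; it obeys the same bounds. By convexity, (11) will follow if
$$F_1(y):=\tfrac12\big(F(2y)-W(2y)\big)\le F(y).$$

Clearly $F_1\le H$. The function $W$ is convex on $[0,1/2]$ and concave on $[1/2,\infty)$. So $H$ is convex on $[0,1/2]$, and $F_1$ is convex on $[1/4,\infty)$. Also $H'(2y)\ge H'(y)$, and therefore $H'(y)\ge H'(1/4)$ for $y\ge1/4$. Thus the tangent to $H$ at $1/4$ lies below $H$.

Define $F_2$ to be $H$ on $[0,1/4]$, and the maximum of $F_1$ and this tangent on $[1/4,\infty)$. Then $F_2$ is a convex minorant of $H$, and so $F\ge F_2\ge F_1$. ■

**THEOREM 7.** *For almost every $f$, every sequence of sites satisfies*
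$$\liminf_{n\to\infty}\frac n{\log^2V_n}\ge\frac12,\qquad\liminf_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac1{\log^2V_k}\ge c_-.$$
*In particular, $\limsup n/\log^2V_n\ge c_-$.*

*Proof.* By (8) we may assume $\lambda_n\to\infty$. On a cell $I$ of $S_n$, (5) gives $R^2\le C|I|\lambda(I)$. Hence, for $t\in I$ and large $n$,
$$\ell(I)+u(t)\ge\lambda(I)-\log(C\lambda(I))\ge\lambda_n-\log(C\lambda_n).$$
Each cell with $\ell(I)>0$ has $\int_I\ell(I)\,d\nu=1$. By (7),
$$n\ge\int\big(\lambda_n-\log(C\lambda_n)-u\big)^+d\nu\sim\lambda_n^2/2,$$
and (8) gives the first assertion.

We turn to the second. If $\lambda_n\le\sqrt n/\log n$, the sum is at least $c\log^2n$ by (8). It therefore suffices to show that the sum is at least $(\kappa_--o(1))\log\lambda_n$.

For a dyadic interval $B$, write $b=\log(1/|B|)$. Call $B$ a *block* if it is maximal among dyadic intervals with $\ell(B)>\sqrt b$. The blocks have disjoint interiors and cover $[0,1]\setminus\{t^*\}$. Applying (5) to the dyadic parent of a block shows that $\ell(B)\le C\sqrt b$. Applying it to the block itself shows that, uniformly on $B$ as $b\to\infty$,
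$$R^2\sim\ell(B)|B|/2,\qquad u=b+O(\log b).$$

Fix a small $\eta>0$, and consider blocks with $b\ge b_0$, where $b_0$ is large. For an interval $J\subset B$ we have $|J|/|B|\ge c\,\nu(J)/\nu(B)\ge c/\ell(J)$. Thus
$$\lambda(J)\le\ell(J)+b+\log\ell(J)+C.$$
The design $S_k$ induces a partition of $B$. If $t_{k+1}$ is a new site interior to $B$, it splits the member $J=I_k\cap B$ of this partition, and $\lambda_k\le\lambda(J)$. By (8),
$$\frac1{\log^2V_k}\ge\frac{1-\eta}{(\ell(J)+b)^2}=\frac{1-\eta}{b^2}\,W(b\nu(J)).$$
Sum over these steps $k<n$ and telescope with (11). Their total contribution is at least
$$\frac{1-\eta}{b^2}\Big(F(b\nu(B))-\sum_JF(b\nu(J))\Big),$$
where $J$ now runs over the partition induced by $S_n$.

Suppose that $b\le\lambda_n/\log\lambda_n$ and $n$ is large. Each $J$ has $\lambda(J)\ge\lambda_n$, hence $\ell(J)\ge\lambda_n/3$ and $b\nu(J)\le3/\log\lambda_n$. Also $b\nu(B)\ge c\sqrt b$. By Lemma 6 the contribution of $B$ is at least $(1-\eta)(\kappa_--\eta)\nu(B)/b$.

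Different blocks account for different steps. Only finitely many blocks have $b<b_0$, so (7) shows that the sum of $\nu(B)/b$ over $b_0\le b\le\lambda_n/\log\lambda_n$ is asymptotic to $\log\lambda_n$. Letting $\eta\to0$ finishes the proof. ■

## 5. Convergence Rate of the Myopic Algorithm

Given a design, let $h$ be the length of the cell that contains the myopic site. Call the step *local* if $\log(h/\gamma)\le z^2$, and *remote* otherwise. We will show that remote steps are asymptotically bisections and that local steps are rare.

For use in the next section, call an algorithm *nearly myopic* if it chooses the myopic site at local steps, and either the myopic site or a point in the middle third of the same cell at remote steps. For such an algorithm $\delta_k\ge\gamma_k$ by Lemma 1(a). Since $\delta_k\to0$ by compactness, Theorem 5 gives
$$\log(1/V_k)\sim\Lambda_k\sim\lambda_k\to\infty.$$

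**LEMMA 8.** *For almost every $f$, the following hold as $\Lambda\to\infty$, uniformly over designs whose step is remote. If $I$ is the cell of the myopic site, then $\ell(I)\sim\log(h/\gamma)\to\infty$, and uniformly for $t\in I$,*
$$R(t)^2\sim\ell(I)h/2,\qquad\ell(I)+u(t)\sim\Lambda.$$
*The myopic site is within $o(h)$ of the midpoint of $I$.*

*Proof.* Since $h>\gamma e^{z^2}$, (10) gives $f^*-M\le\sqrt h$ for large $\Lambda$. Let the site be at distance $\eta h$ from the midpoint. By (5), Lemma 1(b), and (9),
$$(1+\eta^2)\big((\sqrt\ell-\omega-\sqrt2)^+\big)^2\le\log(h/\gamma)\le\big(\sqrt\ell+\omega+C\sqrt z\big)^2.$$
Both $\log(h/\gamma)$ and $\log(1/h)$ are at most $\Lambda$. The left inequality therefore gives $\ell\le C\Lambda$, and so $\omega\le C\sqrt z$. The right inequality gives $\sqrt\ell\ge z-C\sqrt z$.

Thus $\omega+\sqrt z=o(\sqrt\ell)$, and the two inequalities force $\ell\sim\log(h/\gamma)$ and $\eta\to0$. Now (5) gives $R^2\sim\ell h/2$. Consequently $u=\log(1/h)-\log(\ell/2)+o(1)$, and $\ell+u\sim\Lambda$. ■

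At a local step the algorithm may be refining a peak that is not the highest one. To count such steps we use the posterior distribution as well as the path.

**LEMMA 9.** *For a nearly myopic algorithm, the number of local steps with $\Lambda_k\le U$ is almost surely $O(U^{3/2})$.*

*Proof.* By Doob's inequality,
$$P\Big(\sup_kP(\mathcal E_A^c\mid\mathcal F_k)\ge\tfrac12\Big)\le2P(\mathcal E_A^c),$$
which tends to $0$ as $A\to\infty$. So almost surely there is an $A$ with $P_{S_k}(\mathcal E_A)>1/2$ for all $k$. Since $P_{S_k}(X^*\le m_k)=1/2$, some function in $\mathcal E_A$ agrees with $f$ on $S_k$ and has maximum at most $m_k$. The quantities $m,M,\gamma$ depend only on the observations. Applying Lemma 4 to that function gives $(m-M)^2\le C\gamma z^{13}$ at every step.

Consider a local step, with site $t$ in a cell of length $h$. Lemma 1(a) gives $h\ge\gamma$ and $\log(1/q)\le z^2$. By Lemma 1(b), the higher endpoint value is at least $M-z\sqrt h$. With (10) this shows that $\min R\le e^{Cz}\sqrt h$ on the cell. Then (5) gives $\ell\le e^{Cz}$, and hence $D^2\le2\omega^2\le Cz$. Thus $K\le Cz^2$, and Lemma 2 gives $\delta_k\ge ch/z^8$.

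With conditional probability at least $1/4$, both $X^*\le m$ and $X(t)\ge\min(x_0,x_1)-\sqrt h$. On this event
$$X^*-X(t)\le m-M+(z+D+1)\sqrt h\le Cz^7\sqrt h\le Cz^{11}\sqrt{\delta_k}.$$
Therefore, once $U$ is large, every local step with $\Lambda_k\le U$ satisfies
$$\delta_k\ge e^{-U},\qquad P\big(R(t_{k+1})^2\le U^{1/4}\delta_k\mid\mathcal F_k\big)\ge\tfrac14.\tag{12}$$

Let $N(U)$ be the number of all steps satisfying (12), a condition that involves no constant depending on $f$. Then
$$EN(U)\le4E\,\#\{k:\delta_k\ge e^{-U},\ R(t_{k+1})^2\le U^{1/4}\delta_k\}.$$
Sites with $2^{-j}<\delta_k\le2^{1-j}$ lie in different dyadic intervals of length $2^{-j}$, and only $j\le2U+1$ can occur. Lemma 3(a) gives $EN(U)=O(U^{5/4})$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $N(U)\le U^{3/2}$ for all large $U$ of the form $2^i$. The lemma follows. ■

One more observation will be used repeatedly. Suppose that at each step $k$ in a set $\mathcal K$ we have $\ell(I_k)>0$, and both new cells have $\ell\ge r\ell(I_k)$, where $r>1$. Then
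$$\#\mathcal K=\int\sum_{k\in\mathcal K:\ t\in I_k}\ell(I_k)\,\nu(dt).\tag{13}$$
If $t$ is not a site, the cells in the sum are nested, and successive terms have ratio at least $r$. The sum is therefore at most $r/(r-1)$ times its largest term.

We come to the main result.

**THEOREM 10.** *For the myopic algorithm started with $t_1=1$, almost surely*
$$\limsup_{n\to\infty}\frac n{\log^2V_n}\le1,\qquad\limsup_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac1{\log^2V_k}\le c_+,$$
*and $f^*-M_n\le\exp(-(\frac12-o(1))\sqrt n)$.*

*Proof.* Fix $r\in(1,2)$ and a small $\eta>0$. By Lemma 8 there is a $k_0$ such that, at every remote step $k\ge k_0$,

- both new cells have $\ell\ge r\ell(I_k)$;
- $1\le\ell(I_k)\le2\Lambda_k$;
- $\ell(I_k)+u\le(1+\eta)\min(\Lambda_k,\lambda_k)$ on $I_k$.

Let $\mathcal K$ be the set of these steps with $k\le n$. By (13) and (7),
$$\#\mathcal K\le\frac r{r-1}\int\big((1+\eta)\lambda_n-u\big)^+d\nu\sim\frac r{r-1}\,\frac{(1+\eta)^2\lambda_n^2}2.$$
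By Lemma 9 there are $o(\lambda_n^2)$ other steps up to $n$. Letting $r\to2$ and $\eta\to0$ proves the first assertion. The last assertion then follows from (10).

For the second assertion we may replace $\log^2V_k$ by $\Lambda_k^2$. Lemma 9 shows that the sum of $\Lambda_k^{-2}$ over all local steps is finite. As in (13),
$$\sum_{k\in\mathcal K}\frac1{\Lambda_k^2}=\int\sum_{k\in\mathcal K:\ t\in I_k}\frac{\ell(I_k)}{\Lambda_k^2}\,\nu(dt).$$
The integrand is at most $\sum4/\ell(I_k)\le4r/(r-1)$, so the set $\{u<1\}$ contributes $O(1)$. The integrand vanishes where $u>2\lambda_n$. Elsewhere it is at most
$$\frac{(1+\eta)^2}{u(t)}\sum_{k\in\mathcal K:\ t\in I_k}\varphi\left(\frac{\ell(I_k)}{u(t)}\right).$$

The arguments of $\varphi$ have successive ratios at least $r$. Since $\varphi$ increases on $(0,1]$ and decreases on $[1,\infty)$, the sum can only increase if we move the arguments toward $1$ until these ratios equal $r$. It is therefore at most
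$$\kappa^{(r)}=\max_{1\le x\le r}\sum_{j\in\mathbb Z}\varphi(r^jx).$$
By (7),
$$\sum_{k\le n}\Lambda_k^{-2}\le\big((1+\eta)^2\kappa^{(r)}+o(1)\big)\log\lambda_n.$$
Theorem 7 gives $\log\lambda_n\le\frac12\log n+O(1)$. Finally $\kappa^{(r)}\to\kappa_+$ as $r\to2$. ■

**COROLLARY 11.** *Let $V_n$ refer to the myopic algorithm started with $t_1=1$. For almost every $f$ the following holds. If a sequence of sites has variances $V'_k\le V_{\lfloor\theta k\rfloor}$ for some $\theta>0$ and all large $k$, then*
$$\theta\le c_+/c_-<1+10^{-10}.$$

*Proof.* Since $\log(1/V_n)\sim\lambda_n$ and $\lambda_n$ is nondecreasing, comparison with an integral gives
$$\sum_{k\le n}\frac1{\log^2V'_k}\le\frac{1+o(1)}\theta\sum_{j\le\theta n}\frac1{\log^2V_j}+O(1).$$
Theorems 7 and 10 now give $c_-\le c_+/\theta$. ■

## 6. An Optimal Algorithm

The difference between $c_-$ and $c_+$ comes from the oscillation of $\kappa$ in (2). The lower constant is reached by steering the ratios $\ell/u$ toward the points $y_j=2^{j+1/2}$, $j\in\mathbb Z$, where $\kappa$ is smallest.

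Define the *adjusted algorithm* as follows. At a local step it chooses the myopic site. At a remote step, if the myopic site lies in the cell $[s,s+h]$, it observes at $s+ph$, where $p$ is the unique number in $(1/3,2/3]$ such that
$$\frac{\log(h/\gamma)}{p\,\log(e/h)}\in\{y_j:j\in\mathbb Z\}.$$
This rule uses only the observations, and it is nearly myopic.

**THEOREM 12.** *For the adjusted algorithm started with $t_1=1$, almost surely $\limsup n/\log^2V_n=c_-$. By Theorem 7, no sequence of sites gives a smaller value.*

*Proof.* Write $\lambda=\lambda_n$. It suffices to show that $n\le(c_-+o(1))\lambda^2$. Regard the two cells created at a step as the children of the cell that was split.

By Lemma 8 there is a $k_0$ such that, at each remote step $k\in[k_0,n]$, both children have $\ell\ge1.4\,\ell(I_k)$. We may also assume that $\ell(I_k)\le2\lambda$ and $u\le\log(1/|I_k|)\le2\lambda$ on $I_k$. Fix $\eta\in(0,1)$ and an integer $d$ with $2(1.4)^{-d}\le\eta$. We set aside three classes of steps $k\le n$.

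1. Steps that are local or precede $k_0$, and steps whose cell descends within $d$ generations from the cell of such a step. By Lemma 9 there are $o(\lambda^2)$ of these.
2. Remote steps $k\ge k_0$ with $\ell(I_k)\le\eta\lambda$ or $\log(1/|I_k|)\le\eta\lambda$. By (13) and Lemma 3(c) there are at most $C\eta\lambda^2$ of these for large $n$, with $C$ independent of $\eta$.
3. Other steps whose cell is reached from its $d$th ancestor by taking the right child $d$ times. That ancestor has $\ell\le\eta\lambda$, and it determines the cell. So this class is no larger than the second.

Consider a remaining step. Its cell and the $d$ nearest ancestors of its cell are all split at remote steps, and all have length at most $3^de^{-\eta\lambda}$. The indices of these steps therefore tend to infinity with $n$. By Lemma 8, uniformly on all these cells,
$$\ell\sim\log(h/\gamma),\qquad u\sim\log(e/h),$$
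and a child that takes a fraction $p'$ of its parent's length has $\ell$ asymptotic to $1/p'$ times that of its parent.

By the choice of $p$, a left child in this line of descent has $\ell\sim y_ju$ for some $j$. If a cell in the line has $\ell\sim y_ju$, then it is split with $p=\frac12+o(1)$, and both of its children have $\ell\sim y_{j+1}u$. The line contains a left child and has fixed length. Hence $\ell(I_k)\sim y_ju$ on $I_k$ for some $j$.

Both $\ell(I_k)$ and $u$ lie between $\eta\lambda/2$ and $2\lambda$, so $j$ belongs to a finite set depending only on $\eta$. Lemma 8 also gives $(1+y_j)u\le(1+o(1))\lambda$. For a given $t$ that is not a site, different remaining cells containing $t$ have different $j$. By (13) and (7), the number of remaining steps is at most
$$(1+o(1))\sum_j\int_{0\le u\le(1+o(1))\lambda/(1+y_j)}y_ju\,d\nu\le(1+o(1))\,\frac{\lambda^2}2\sum_{j\in\mathbb Z}\varphi(y_j)=(c_-+o(1))\lambda^2.$$
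Letting $\eta\to0$ completes the proof. ■

## 7. Conclusions

On a Brownian path observed first at $1$, the best variance that an algorithm can maintain for all large $n$ is almost surely $\exp(-(1+o(1))\sqrt{n/c_-})$, where $1/c_-$ differs from $\log4$ by less than $10^{-10}$. The myopic algorithm has no parameters and looks only one step ahead. Yet in logarithmic mean it comes within a factor $1+10^{-10}$ of the optimal number of observations.

The reason is that most observations are spent ruling out cells that are unlikely to contain the maximum. On these cells the myopic choice is asymptotically bisection, and by Lemma 6 repeated bisection is almost the cheapest way to refine a partition indefinitely.

Our results concern almost every path, and we have not determined the rate of $E(V_n)$. For the myopic algorithm we have shown only that the limit points of $n/\log^2V_n$ itself lie in $[1/2,1]$. Whether the logarithmic means converge, and whether their limit is exactly $1/\log4$, remains open.
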